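\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Xc}{\mathcal X^{\mathrm{cdf}}}
\newcommand{\Xo}{\mathcal X^{1}}
\newcommand{\dCr}{d_{\mathrm{Cr}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dev}{\operatorname{dev}}

\title{Sharp Contraction of Distributional Soft Control\\ under the Cram\'er Geometry}
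\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional soft policy iteration (DSPI) alternates between evaluating the law of an
entropy-regularised return and improving the policy. Wang et al.\ (2026) proved that the
evaluation step is a $\sqrt\gamma$-contraction in the Cram\'er metric $\dCr$ under a uniform
first-moment condition. We show that, under the same moment condition, this rate survives
policy improvement. If two critics $F,G$ have means within $\Delta$ of each other, then after
$n$ applications of the distributional soft optimality operator their distance is at most
$\gamma^{n/2}[\dCr(F,G)+2\sqrt\Delta+10\sqrt{\sigma\Delta/\alpha}]$. Here $\alpha$ is the
temperature and $\sigma$ bounds the mean absolute deviation along the orbit of $G$. A refined
form of this bound is sharp up to a universal constant. The corresponding statement for the
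$1$-Wasserstein metric is false: its worst-case rate is exactly $\sqrt n\,\gamma^n$, where the
known upper bound was $n\gamma^n$. For a fixed policy, we replace the hypotheses of the
evaluation theorem by one necessary and sufficient condition. These results yield Cram\'er
error bounds for DSPI with arbitrary evaluation schedules, with inexact critics, and with
inexact policies.
\end{abstract}

\noindent\textbf{Keywords:} Distributional Reinforcement Learning; Soft Bellman Optimality
Operator; Cram\'er Metric; Distributional Soft Policy Iteration.

\section{Introduction}

Distributional reinforcement learning (DRL) \citep{bdm,bdr} performs dynamic programming on
the laws of returns. For a fixed policy, the Bellman update shrinks the Cram\'er metric, the
$L^2$ distance between cumulative distribution functions (CDFs), by the factor $\sqrt\gamma$
\citep{rowland}. Control is less well behaved. When the policy is greedy for the current
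critic, the distributional iterates need not converge \citep{bdm}.

Maximum-entropy reinforcement learning \citep{sac,geist} replaces the greedy policy by a
Boltzmann policy, and its combination with DRL is distributional soft policy iteration (DSPI)
\citep{duan,ma}. The main theorem of \citet{wang} states that the distributional soft Bellman
operator of a \emph{fixed} policy is a $\sqrt\gamma$-contraction on a domain of CDF fields,
provided that the one-step reward-entropy shift has a uniformly bounded first moment. They
leave open what happens when evaluation is coupled with repeated improvement. In that case an
error in the critic changes the actions that are sampled, and also the entropy bonus that they
earn. A fresh error of each kind enters at every iteration. Adding these errors one at a time
loses factors that grow with the number of iterations or with the horizon $1/(1-\gamma)$.

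We prove that neither loss occurs in the Cram\'er geometry. The factor $\sqrt\gamma$ cannot be
lowered, even in a one-state problem, so our improvement concerns the operator to which it
applies and the hypotheses under which it holds. The contributions are these.

\begin{itemize}
\item We extend the contraction theorem from a fixed policy to the soft optimality operator,
with the exact rate $\gamma^{n/2}$ and numerical constants (Theorem~\ref{thm:main}). The state
and action spaces are general, and rewards need only a first moment. For a fixed policy we
identify the necessary and sufficient hypothesis (Proposition~\ref{prop:domain}).

\item We prove a matching lower bound (Theorem~\ref{thm:lower}). We also determine the
worst-case $1$-Wasserstein rate of soft control (Theorem~\ref{thm:wass}). It is slower than the
evaluation rate by a factor $\sqrt n$, so the Cram\'er theorem cannot be obtained by the usual
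comparison of the two metrics.

\item We bound the Cram\'er error of DSPI with any number of evaluation steps per improvement
and with approximate critics (Corollary~\ref{cor:dspi}). We also bound the error of an
approximate policy by its soft value gap (Theorem~\ref{thm:gap}).
\end{itemize}

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:control} contains the contraction theory and Section~\ref{sec:sharp} the lower
bounds. Section~\ref{sec:dspi} treats DSPI. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss
scope and conclude. Longer proofs are sketched in the text and given in full in the appendices.

\section{Related work}\label{sec:related}

For policy evaluation, the Cram\'er contraction goes back to \citet{rowland}. \citet{wang}
treat soft returns, and \citet{cai} treat weighted distances between characteristic functions.
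For finite state and action spaces, \citet{gns} observe that rewards at finite Cram\'er
distance from a point mass preserve the Cram\'er domain, and that a moment of order $1/2$
places the return in that domain. Proposition~\ref{prop:domain} is a short completion of their
observation to an equivalence on general spaces.

For control, the closest works are \citet{ma} and \citet{jhaveri}. The former define the
optimality operator studied here. They state convergence of its iterates, without a rate, and
note that it is not a contraction. The latter study the variant in which the sampled
log-density is replaced by its average over actions. For bounded rewards they obtain a rate of
order $n\gamma^{n/p}$ in the $p$-Wasserstein metric, with a constant that depends on the
discount and the temperature. At $p=1$ this implies a Cram\'er rate $\sqrt n\,\gamma^{n/2}$. Our
Cram\'er results concern the sampled log-density used by \citet{wang} and \citet{ma}. Our
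Wasserstein rate covers both variants.

Several ingredients are borrowed. The telescoping of soft returns under a Boltzmann policy is
the path consistency of \citet{nachum}. Removing horizon factors by summing conditional
variances is familiar from \citet{azar}. Lemma~\ref{lem:transfer} combines the idea of the
exponential-moment lemma of \citet{khas} with the Donsker--Varadhan inequality
\citep{dupuis}. Lemma~\ref{lem:block} uses a weighted Pinsker inequality in the spirit of
\citet{bolley}. We also use the monotonicity of modified policy iteration
\citep{puterman,geist} and the expression of the soft value gap as a discounted relative
entropy \citep{mei}.

\section{Preliminaries and analytical setup}\label{sec:prelim}

\subsection{Basic setup for soft evaluation and control}

Let $\mathcal S,\mathcal A$ be standard Borel spaces, let $\gamma\in(0,1)$ and $\alpha>0$, and
write $x=(s,a)$. Given $x$, a probability kernel generates the reward and next state $(R,S')$.
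All functions are measurable, and $\|\cdot\|$ is the supremum norm. A policy $\pi(a\mid s)$ is a
probability density with respect to a reference kernel $\mu(da\mid s)$, such as counting or
Lebesgue measure. With $A'\sim\pi(\cdot\mid S')$ and $X'=(S',A')$, the one-step soft shift is
\[
\zeta=R-\gamma\alpha\log\pi(A'\mid S').
\]
The soft return from $x$ is $\sum_{t\ge0}\gamma^t\zeta_t$, where the $\zeta_t$ are the
successive shifts along a trajectory of $\pi$ started at $x$.

\subsection{CDF field domains}

We identify a law on $\mathbb R$ with its CDF. Let $d_C$ and $w_1$ be the $L^2$ and $L^1$
distances between CDFs, so that $w_1$ is the $1$-Wasserstein distance. A CDF field $F$ is a
probability kernel from $\mathcal S\times\mathcal A$ to $\mathbb R$. Put
\[
\dCr(F,G)=\sup_x d_C(F(x),G(x)),\qquad \bar w_1(F,G)=\sup_x w_1(F(x),G(x)),
\]
allowing the value $\infty$. Writing $\delta_0$ also for the constant field, define
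\[
\Xc=\{F:\dCr(F,\delta_0)<\infty\},\qquad \Xo=\{F:\bar w_1(F,\delta_0)<\infty\}.
\]
The first is the domain of \citet{wang}. The second consists of the fields with uniformly
bounded first moments, and is needed in control because improvement reads the mean of the
critic. For $F\in\Xo$ set
\[
Q_F(x)=\int z\,F(x)(dz),\qquad \dev(F)=\sup_x\int|z-Q_F(x)|\,F(x)(dz).
\]

The distance $d_C$ is translation invariant and is multiplied by $\sqrt c$ under dilation by
$c>0$. Both $d_C$ and $d_C^2$ are jointly convex under mixtures. Since CDFs differ by at most
one, any two random variables on a common space satisfy
\begin{equation}\label{eq:coupling}
d_C^2(\mathrm{Law}\,Y,\mathrm{Law}\,Y')\le w_1(\mathrm{Law}\,Y,\mathrm{Law}\,Y')\le\E|Y-Y'|.
\end{equation}
In particular $\Xo\subset\Xc$.

\subsection{The evaluation operator}

Let $(\T^\pi F)(x)$ be the law of $\zeta+\gamma H$, where $H\sim F(X')$ given $(R,X')$.
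Conditioning on $(R,X')$ and using scaling and convexity gives the known estimates
\citep{wang,rowland,bdm}
\begin{equation}\label{eq:eval}
\dCr(\T^\pi F,\T^\pi G)\le\sqrt\gamma\,\dCr(F,G),\qquad
\bar w_1(\T^\pi F,\T^\pi G)\le\gamma\,\bar w_1(F,G)
\end{equation}
for all CDF fields. To obtain a self-map of $\Xc$, \citet{wang} assume
\begin{equation}\label{eq:wangass}
\sup_x\E_x|\zeta|<\infty .
\end{equation}
To identify the fixed point, they also assume that the soft return field lies in $\Xc$.

\section{CDF-level formulation and soft control}\label{sec:control}

We first settle the hypotheses for a fixed policy, and then let the policy depend on the critic.

\subsection{The exact domain condition for a fixed policy}

\begin{proposition}[Necessary and sufficient condition for soft evaluation]\label{prop:domain}
For any policy $\pi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $c_\pi:=\sup_x d_C(\mathrm{Law}_x\,\zeta,\delta_0)<\infty$;
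\item[(b)] $\T^\pi$ maps $\Xc$ into itself;
\item[(c)] $\T^\pi$ has a fixed point in $\Xc$;
\item[(d)] the soft return converges almost surely from every $x$, and its field $F^\pi$ is in $\Xc$.
\end{enumerate}
In this case $\T^\pi$ is a $\sqrt\gamma$-contraction of $\Xc$ with unique fixed point $F^\pi$.
\end{proposition}

\begin{proof}
The field $\T^\pi\delta_0$ is the law of $\zeta$. By \eqref{eq:eval}, it is at finite distance
from $\T^\pi F$ for every $F\in\Xc$. Hence (a)$\Leftrightarrow$(b) and (c)$\Rightarrow$(a). The
Markov property gives (d)$\Rightarrow$(c).

Assume (a). Monotonicity of the tails gives
$z[\PP_x(\zeta>z)^2+\PP_x(\zeta<-z)^2]\le c_\pi^2$ for $z>0$. Thus
$\PP_x(|\zeta_t|>\gamma^{-t/2})\le\sqrt2\,c_\pi\gamma^{t/4}$, and the return converges by the
Borel--Cantelli lemma. Its partial sums have the fields $(\T^\pi)^n\delta_0$, which are within
$c_\pi/(1-\sqrt\gamma)$ of $\delta_0$ by \eqref{eq:eval}. Their CDFs converge almost everywhere,
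so Fatou's lemma gives (d). The last claim follows from \eqref{eq:eval}.
\end{proof}

Convexity gives $c_\pi\le\sup_x\E_x|\zeta|^{1/2}$. Condition (a) is therefore strictly weaker
than \eqref{eq:wangass}; for example, it allows Cauchy rewards. The separate assumption on the
return field is redundant.

\subsection{The distributional soft optimality operator at the CDF level}

The next assumption is in force for the rest of the paper.

\begin{assumption}[Soft control admissibility]\label{ass}
The mass $\mu(\mathcal A\mid s)$ is bounded away from $0$ and $\infty$, and
$\sup_x\E_x|R|<\infty$.
\end{assumption}

For bounded $q:\mathcal S\times\mathcal A\to\mathbb R$, define
\begin{gather*}
V_q(s)=\alpha\log\int e^{q(s,a)/\alpha}\mu(da\mid s),\qquad
\pi_q(a\mid s)=e^{(q(s,a)-V_q(s))/\alpha},\\
(\B q)(x)=\E_x[R+\gamma V_q(S')].
\end{gather*}
Since $\log\pi_q$ is bounded, the moment condition in Assumption~\ref{ass} is exactly
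\eqref{eq:wangass} for these policies. We have $\|V_q-V_{q'}\|\le\|q-q'\|$. The operator $\B$ is
monotone, satisfies $\B(q+c)=\B q+\gamma c$ for constants $c$, and is a $\gamma$-contraction. Let
$Q^\star$ be its fixed point, and put $\pi^\star=\pi_{Q^\star}$ and $F^\star=F^{\pi^\star}$.

\begin{definition}[CDF-level soft optimality operator]
For $F\in\Xo$, let $\T_\star F=\T^{\pi_{Q_F}}F$. The dispersion of the orbit of $G\in\Xo$ is
$\sigma(G)=\sup_{k\ge0}\dev(\T_\star^kG)$.
\end{definition}

\begin{proposition}[Domain preservation and consistency of means]\label{prop:basic}
The operator $\T_\star$ maps $\Xo$ into itself. For $G\in\Xo$ we have $Q_{\T_\star G}=\B Q_G$
and $\sigma(G)<\infty$. Moreover $F^\star\in\Xo$, $Q_{F^\star}=Q^\star$ and
$\T_\star F^\star=F^\star$.
\end{proposition}

\begin{proof}
With $q=Q_G$ and $H\sim G(X')$, the law $(\T_\star G)(x)$ is that of
\[
\B q(x)+\bigl[R+\gamma V_q(S')-\B q(x)\bigr]+\gamma\bigl[H-q(X')\bigr].
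\]
Both brackets are centred and have uniformly bounded first moments. This gives domain
preservation and the mean. The functions $\B^kQ_G$ are bounded uniformly in $k$, so
$\dev(\T_\star^{k+1}G)\le C+\gamma\dev(\T_\star^kG)$ with $C$ independent of $k$. Hence
$\sigma(G)<\infty$. Finally, $\pi^\star$ satisfies \eqref{eq:wangass}, so $F^\star\in\Xo$. Both
$Q_{F^\star}$ and $Q^\star$ solve $q(x)=\E_x[\zeta+\gamma q(X')]$ under $\pi^\star$, and this
equation has only one bounded solution. Thus
$\T_\star F^\star=\T^{\pi^\star}F^\star=F^\star$.
\end{proof}

In particular, $\sigma_\star:=\sigma(F^\star)$ is simply the largest mean absolute deviation of
the optimal soft return. It vanishes when rewards and transitions are deterministic.

\subsection{Distributional soft value iteration}

A difference between two means matters only if it affects the policies. We therefore set
\[
\Delta(F,G)=\inf\bigl\{\|q-Q_G\|:\ q\text{ bounded},\
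\pi_{\B^kq}=\pi_{\B^kQ_F}\text{ for all }k\ge0\bigr\}\ \le\ \|Q_F-Q_G\|.
\]
Let $\varphi(u)=\min\{u,\sqrt u\}$. The following is our main result.

\begin{theorem}[Cram\'er contraction under policy improvement]\label{thm:main}
Suppose Assumption~\ref{ass} holds. For all $F,G\in\Xo$ and $n\ge1$, with $\Delta=\Delta(F,G)$,
\[
\dCr(\T_\star^nF,\T_\star^nG)\le\gamma^{n/2}
\Bigl[\dCr(F,G)+2\sqrt\Delta+7\sqrt{\sigma(G)}\;\varphi(2\Delta/\alpha)\Bigr].
\]
\end{theorem}

\begin{remark}[The fixed-policy case]
Evaluating a policy is a control problem with states $x$, reward $\zeta$ and a single action of
unit mass. There Assumption~\ref{ass} is \eqref{eq:wangass} and $\Delta=0$. The case $n=1$ of
Theorem~\ref{thm:main} is then the inequality of \citet{wang} on $\Xo$, with the same constant.
\end{remark}

We derive the theorem from an estimate for arbitrary sequences of Boltzmann policies.

\begin{proposition}[Comparison with an exact orbit]\label{prop:master}
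Let $G\in\Xo$, let $q_1,\dots,q_n$ be bounded, and suppose that
\begin{equation}\label{eq:beta}
\max_{1\le t\le n}\gamma^t\|q_t-\B^{n-t}Q_G\|
+\sum_{t=1}^{n-1}\gamma^t\|(q_t-\B q_{t+1})_+\|\le\beta .
\end{equation}
Put $\lambda=2\beta/\alpha$. Then every CDF field $F$ satisfies
\[
\dCr(\T^{\pi_{q_1}}\cdots\T^{\pi_{q_n}}F,\T_\star^nG)\le\gamma^{n/2}\dCr(F,G)+2\sqrt\beta
+7\sqrt{\sigma(G)}\,\min\{\sqrt\lambda,\gamma^{-n/2}\lambda\}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
After constants are subtracted from the $q_t$, the discounted value errors along a trajectory
form a submartingale bounded by $\beta$. Its increments at action times are, up to sign, the
changes in the entropy bonus, so their sum has $L^1$ norm at most $4\beta$, whatever $n$ is. The
same submartingale bounds the relative entropy between the two trajectory laws. We exchange the
policies in blocks of time on which $\gamma^t$ halves. The squared cost of a block is at most
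its relative entropy times the remaining dispersion, up to a constant, and the costs decay
geometrically away from one critical block. A change-of-measure lemma shows that only the
dispersion of the reference orbit is needed. See Appendix~\ref{app:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q$ as in the definition of $\Delta(F,G)$ and put $q_t=\B^{n-t}q$. By
Proposition~\ref{prop:basic}, $\T_\star^nF=\T^{\pi_{q_1}}\cdots\T^{\pi_{q_n}}F$. Condition
\eqref{eq:beta} holds with $\beta=\gamma^n\|q-Q_G\|$. Apply Proposition~\ref{prop:master} and
take the infimum over $q$.
\end{proof}

Since the rate carries no polynomial factor, the standard renorming argument gives a one-step
contraction with factor exactly $\sqrt\gamma$. Write $C_\star=2+10\sqrt{\sigma_\star/\alpha}$.

\begin{corollary}[Contraction, unique fixed point and convergence]\label{cor:fixed}
Let $D(F,G)=\dCr(F,G)+\|Q_F-Q_G\|^{1/2}$. There is a metric $D_\star$ on $\Xo$ for which
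$\T_\star$ is a $\sqrt\gamma$-contraction, and
\[
D(F,G)\le D_\star(F,G)\le\bigl(3+10\sqrt{\sigma(G)/\alpha}\bigr)D(F,G).
\]
The only fixed point of $\T_\star$ in $\Xo$ is $F^\star$, and
\[
\dCr(\T_\star^nF,F^\star)\le
\gamma^{n/2}\bigl[\dCr(F,F^\star)+C_\star\|Q_F-Q^\star\|^{1/2}\bigr].
\]
\end{corollary}

\begin{proof}
Set $D_\star(F,G)=\sup_{n\ge0}\gamma^{-n/2}D(\T_\star^nF,\T_\star^nG)$. Shifting $n$ gives the
contraction. The upper bound follows from Theorem~\ref{thm:main}, the inequality
$7\varphi(2u)\le10\sqrt u$ and the contraction of $\B$. Taking $G=F^\star$ in
Theorem~\ref{thm:main} gives the last display, which implies uniqueness.
\end{proof}

\section{Sharpness of the soft control estimates}\label{sec:sharp}

With one state, one action and zero shift, the fields $\delta_1$ and $\delta_0$ give equality in
Theorem~\ref{thm:main}. The two terms created by policy improvement are also necessary.

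\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\gamma\in[1/2,1)$, let $\alpha,\sigma,\Delta,\varepsilon>0$, and let $n\ge1$ satisfy
$\gamma^n\Delta\le\alpha$. There are a finite two-action problem and $F\in\Xo$ with
$\sigma_\star\le\sigma$, $\|Q_F-Q^\star\|\le\Delta$ and $\dCr(F,F^\star)\le\varepsilon$, such that
\[
\dCr(\T_\star^nF,F^\star)\ge
\tfrac1{50}\gamma^{n/2}\bigl[\sqrt\Delta+\sqrt\sigma\,\varphi(2\Delta/\alpha)\bigr].
\]
\end{theorem}

\begin{proof}[Proof sketch]
A remote atom of small mass moves the mean of the critic at almost no Cram\'er cost. In one
example the resulting error changes the entropy bonus. In a second it changes the probability
of choosing a noisy action. See Appendix~\ref{app:lower}.
\end{proof}

Thus no bound in terms of $\dCr(F,G)$ alone can vanish with that distance, and the means must
appear in Corollary~\ref{cor:fixed}. We next show that the preservation of the evaluation rate
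depends on the geometry. In $\bar w_1$, evaluation converges at rate $\gamma^n$, but control
does not.

\begin{theorem}[Exact worst-case Wasserstein rate]\label{thm:wass}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\bar w_1(\T_\star^nF,\T_\star^nG)\le
\gamma^n\bigl[\bar w_1(F,G)+4\Delta+4\sqrt n\,\sigma(G)\Delta/\alpha\bigr].
\]
Conversely, there are a problem with countably many states, two actions and rewards in
$\{-1,0,1\}$, and a field $F$ of point masses in $[-1,1]$, such that
\[
\bar w_1(\T_\star^nF,F^\star)\ge\gamma^n\bigl(\sqrt n/260-7\bigr)\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The Wasserstein error depends on the $\ell^1$ norm of the discounted policy errors, whereas the
submartingale controls their $\ell^2$ norm. A controlled random walk spreads these errors evenly
over the $n$ steps. See Appendix~\ref{app:wass}. Appendix~\ref{app:avg} obtains the same exact
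order for the operator of \citet{jhaveri}.
\end{proof}

\section{Consequences for distributional soft policy iteration}\label{sec:dspi}

Proposition~\ref{prop:master} also applies when evaluation and improvement are interleaved in
other ways, or are carried out inexactly.

\begin{corollary}[Cram\'er convergence of DSPI]\label{cor:dspi}
Let $F_0,F_1,\ldots\in\Xo$. Write $\pi^{(j)}=\pi_{Q_{F_j}}$, $d_k=\dCr(F_k,F^\star)$ and
$\Delta_0=\|Q_{F_0}-Q^\star\|$. The following hold for $k\ge1$.
\begin{enumerate}
\item[(a)] \emph{Exact evaluation.} If $F_0$ is the soft return field of a policy satisfying
\eqref{eq:wangass}, and $F_{j+1}=F^{\pi^{(j)}}$ for all $j$, then
$d_k\le C_\star\gamma^{k/2}\sqrt{\Delta_0}$.
\item[(b)] \emph{Arbitrary schedules.} If $F_{j+1}=(\T^{\pi^{(j)}})^{m_j}F_j$ with integers
$m_j\ge1$, then $d_k\le\gamma^{k/2}[d_0+2C_\star\sqrt{\Delta_0}/(1-\gamma)]$.
\item[(c)] \emph{Approximate critics.} If $\dCr(F_{j+1},\T_\star F_j)\le\varepsilon$ and
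$\|Q_{F_{j+1}}-\B Q_{F_j}\|\le\varepsilon'$ for all $j$, then
\[
d_k\le\gamma^{k/2}d_0+\frac{\varepsilon}{1-\sqrt\gamma}
+C_\star\sqrt{\gamma^k\Delta_0+\frac{2\varepsilon'}{1-\gamma}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch]
List the functions that generated the policies in reverse order, and estimate the left side of
\eqref{eq:beta}. See Appendix~\ref{app:dspi}.
\end{proof}

The last result applies to a policy however it was computed. It turns any guarantee on the soft
value into a guarantee on the whole return distribution.

\begin{theorem}[The soft value gap controls the return law]\label{thm:gap}
Let $\pi$ satisfy \eqref{eq:wangass}. Fix $x$ and let $g=Q^\star(x)-Q_{F^\pi}(x)$. Then $g\ge0$ and
\[
d_C(F^\pi(x),F^\star(x))\le\sqrt{g+2\sqrt{\alpha g}}
+5\sqrt{\frac{\sigma_\star g}{\alpha}\log_2\Bigl(4+\frac{4\alpha}{g}\Bigr)},
\]
where the right side is read as $0$ when $g=0$.
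\end{theorem}

\begin{proof}[Proof sketch]
The ratio $g/\alpha$ is the discounted relative entropy of $\pi$ with respect to $\pi^\star$.
Only logarithmically many time blocks must be exchanged before the rest of the return is
negligible. See Appendix~\ref{app:gap}.
\end{proof}

\section{Discussion}\label{sec:disc}

The three terms in Theorem~\ref{thm:main} have separate causes. The first is the evaluation
error of \citet{wang}. The second comes from the change in the entropy bonus and does not depend
on the temperature. The third comes from the change in the action probabilities. It grows like
$\alpha^{-1/2}$ as $\alpha\downarrow0$, which is consistent with the failure of convergence for
greedy control. The horizon affects the bracket only through the initial errors and the
dispersion, and Theorem~\ref{thm:lower} shows that this dependence is unavoidable.

The scope has limits. The control results need a reference kernel of finite mass, which covers
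finite action sets and bounded action boxes but not Lebesgue measure on $\mathbb R^d$. For the
averaged-entropy operator we prove only the Wasserstein rate. We do not claim that the bounds of
Section~\ref{sec:dspi} are optimal, and we do not analyse sampling error.

\section{Conclusion}\label{sec:concl}

The $\sqrt\gamma$ rate of distributional soft evaluation in the Cram\'er metric extends to soft
control under the same first-moment condition, and the cost of policy improvement is determined
up to a universal constant. In the $1$-Wasserstein metric, improvement costs a factor $\sqrt n$
in the worst case. The Cram\'er geometry thus supports a contraction theory for both steps of DSPI.

\begin{thebibliography}{99}
\bibitem[Azar et al.(2013)]{azar} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on
the sample complexity of reinforcement learning with a generative model. \emph{Machine
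Learning}, 91, 2013.
\bibitem[Bellemare et al.(2017)]{bdm} M.~G. Bellemare, W.~Dabney and R.~Munos. A distributional
perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bellemare et al.(2023)]{bdr} M.~G. Bellemare, W.~Dabney and M.~Rowland.
\emph{Distributional Reinforcement Learning}. MIT Press, 2023.
\bibitem[Bolley and Villani(2005)]{bolley} F.~Bolley and C.~Villani. Weighted
Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities.
\emph{Ann. Fac. Sci. Toulouse Math.}, 14, 2005.
\bibitem[Cai et al.(2026)]{cai} Z.~Cai, Z.~Wei and H.~Zhong. Spectral distributional
reinforcement learning: a statistical analysis. arXiv:2612.26577, 2026.
\bibitem[Duan et al.(2022)]{duan} J.~Duan, Y.~Guan, S.~E. Li, Y.~Ren, Q.~Sun and B.~Cheng.
Distributional soft actor-critic: off-policy reinforcement learning for addressing value
estimation errors. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 33, 2022.
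\bibitem[Dupuis and Ellis(1997)]{dupuis} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence
Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem[Geist et al.(2019)]{geist} M.~Geist, B.~Scherrer and O.~Pietquin. A theory of
regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Gerstenberg et al.(2024)]{gns} J.~Gerstenberg, R.~Neininger and D.~Spiegel. On policy
evaluation algorithms in distributional reinforcement learning. arXiv:2407.14175, 2024.
\bibitem[Haarnoja et al.(2018)]{sac} T.~Haarnoja, A.~Zhou, P.~Abbeel and S.~Levine. Soft
actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor.
\emph{ICML}, 2018.
\bibitem[Jhaveri et al.(2025)]{jhaveri} Y.~Jhaveri, H.~Wiltzer, P.~Shafto, M.~G. Bellemare and
D.~Meger. Convergence theorems for entropy-regularized and distributional reinforcement
learning. \emph{NeurIPS}, 2025. arXiv:2510.08526.
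\bibitem[Khasminskii(1959)]{khas} R.~Z. Khasminskii. On positive solutions of the equation
$\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.}, 4, 1959.
\bibitem[Ma et al.(2025)]{ma} X.~Ma, J.~Chen, L.~Xia, J.~Yang, Q.~Zhao and Z.~Zhou. DSAC:
distributional soft actor-critic for risk-sensitive reinforcement learning. \emph{J. Artif.
Intell. Res.}, 83, 2025.
\bibitem[Mei et al.(2020)]{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the
global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Nachum et al.(2017)]{nachum} O.~Nachum, M.~Norouzi, K.~Xu and D.~Schuurmans. Bridging
the gap between value and policy based reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rowland et al.(2018)]{rowland} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos and
Y.~W. Teh. An analysis of categorical distributional reinforcement learning. \emph{AISTATS}, 2018.
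\bibitem[Wang et al.(2026)]{wang} K.~Wang, Y.~Deng, Y.~Lyu, S.~Redmond and S.~E. Li.
Distributional soft Bellman operator under the Cram\'er geometry. arXiv:2607.17897, 2026.
\end{thebibliography}

\appendix

\section{Proof details for the main text}

\subsection{Trajectory representation and three lemmas}\label{app:path}

Fix $G\in\Xo$, $n\ge1$ and a starting pair $X_0=x$. In this subsection and the next, $\sigma$ is
any positive number with $\sigma\ge\sigma(G)$; final bounds follow on letting
$\sigma\downarrow\sigma(G)$. Put $q'_t=\B^{n-t}Q_G$ and $\pi'_t=\pi_{q'_t}$.

Given policies $\pi_1,\dots,\pi_n$, let $\PP$ be the following trajectory law. For $0\le t<n$,
draw $(R_t,S_{t+1})$ from the environment at $X_t=(S_t,A_t)$, and then draw
$A_{t+1}\sim\pi_{t+1}(\cdot\mid S_{t+1})$. Finally draw $H\sim G(X_n)$. Define $\PP'$ in the same
way from the $\pi'_t$. Let $\cG_t$ be the history just before $A_t$ is drawn, and $\cF_t$ the
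history just after. Conditional expectations are computed from the kernels, so they are defined
for every history. Set
\[
\ell_t=\log\frac{\pi_t(A_t\mid S_t)}{\pi'_t(A_t\mid S_t)},\qquad
\kappa_t=\E[\ell_t\mid\cG_t]=\KL\bigl(\pi_t(\cdot\mid S_t)\,\|\,\pi'_t(\cdot\mid S_t)\bigr),
\qquad k_t=\E\kappa_t .
\]
In every application the $k_t$ are finite. Define
\begin{equation}\label{eq:ZZ}
Z'=\sum_{t=0}^{n-1}\gamma^tR_t-\alpha\sum_{t=1}^n\gamma^t\log\pi'_t(A_t\mid S_t)+\gamma^nH,
\qquad Z=Z'-\alpha\sum_{t=1}^n\gamma^t\ell_t .
\end{equation}
Under $\PP$, the law of $Z$ is $(\T^{\pi_1}\cdots\T^{\pi_n}G)(x)$. Under $\PP'$, the law of $Z'$
is $(\T_\star^nG)(x)$.

Let $\xi_t=R_t+\gamma V_{q'_{t+1}}(S_{t+1})-q'_t(X_t)$ for $t<n$, let $\xi_n=H-q'_n(X_n)$, and put
$M_t=\sum_{i=t}^n\gamma^i\xi_i$. Since $\alpha\log\pi'_t=q'_t-V_{q'_t}$, we have
$Z'=q'_0(x)+M_0$. In particular $Z'-M_t$ is $\cG_t$-measurable. The conditional law of $\xi_t$
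given $\cF_t$ is centred and does not depend on the policies. Under $\PP'$ and given $\cF_t$, the
variable $q'_t(X_t)+\gamma^{-t}M_t$ has law $(\T_\star^{n-t}G)(X_t)$. Therefore
\begin{equation}\label{eq:disp}
\E'[\,|M_t|\mid\cF_t]\le\sigma\gamma^t .
\end{equation}

The first lemma transfers \eqref{eq:disp} to other policies. It uses the Donsker--Varadhan
inequality $\int h\,d\nu\le\log\int e^h\,d\nu'+\KL(\nu\|\nu')$, valid for bounded $h$.

\begin{lemma}[Dispersion under a change of policy]\label{lem:transfer}
For $1\le l\le n$,
\[
\E[\,|M_l|\mid\cG_l]\le
2\sigma\Bigl(\gamma^l\log2+\E\Bigl[\sum_{t=l}^n\gamma^t\kappa_t\Bigm|\cG_l\Bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Y_t=\sum_{i=l}^{t-1}\gamma^i\xi_i$, so that $Y_l=0$ and $Y_{n+1}=M_l$. For $l\le t\le n$ put
\[
L_t=\E[\,|Y_{t+1}|\mid\cF_t]-|Y_t|,\qquad U_t=\E'[\,|M_l|\mid\cF_t]-|Y_t|,\qquad
\bar U_t=\E'[U_t\mid\cG_t],
\]
and put $\bar U_{n+1}=0$ and $c_t=\sigma\gamma^t$. Jensen's inequality gives $L_t\ge0$. Since
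$M_l=Y_t+M_t$, Jensen's inequality and \eqref{eq:disp} give $0\le U_t\le c_t$. The environment
step has the same kernel under $\PP$ and $\PP'$, so
\[
U_t=L_t+\E[\bar U_{t+1}\mid\cF_t].
\]
The function $f_t(u)=2c_t\log(1+u/c_t)$ is concave and has slope at least $1$ on $[0,c_t]$. Also
$f_t\ge f_{t+1}$ on $[0,\infty)$, because $c\mapsto c\log(1+u/c)$ is nondecreasing. Hence
\[
f_t(U_t)\ge L_t+f_t\bigl(\E[\bar U_{t+1}\mid\cF_t]\bigr)
\ge L_t+\E[f_{t+1}(\bar U_{t+1})\mid\cF_t].
\]
The Donsker--Varadhan inequality for the action $A_t$, with $h=\log(1+U_t/c_t)$, gives
\[
\E[f_t(U_t)\mid\cG_t]\le f_t(\bar U_t)+2c_t\kappa_t .
\]
Combine these two inequalities, condition on $\cG_l$ and sum over $t$. The terms
$f_t(\bar U_t)$ telescope, leaving
\[
\E[\,|M_l|\mid\cG_l]=\sum_{t=l}^n\E[L_t\mid\cG_l]
\le f_l(\bar U_l)+2\sum_{t=l}^nc_t\,\E[\kappa_t\mid\cG_l].
\]
Finally, $f_l(\bar U_l)\le2c_l\log2$.
\end{proof}

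For $1\le m\le n+1$, let $\PP^{(m)}$ use $\pi_t$ for $t<m$ and $\pi'_t$ for $t\ge m$. Let
$\eta_m$ be the law of $Z'$ under $\PP^{(m)}$. Thus $\eta_1=(\T_\star^nG)(x)$, and $\eta_{n+1}$ is
the law of $Z'$ under $\PP$.

\begin{lemma}[Exchanging a block of policies]\label{lem:block}
For $1\le l<m\le n+1$,
\begin{align}
d_C^2(\eta_l,\eta_m)&\le7\sigma\gamma^l\sum_{t=l}^{m-1}k_t,\label{eq:block}\\
d_C^2(\eta_l,\eta_{n+1})&\le\sigma\Bigl(\tfrac52\gamma^l+2\sum_{t=l}^n\gamma^tk_t\Bigr).
\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The laws $\PP$, $\PP^{(l)}$ and $\PP^{(m)}$ agree on $\cG_l$. Let $\nu'$ and $\nu$ be the
conditional laws of $M_l$ given $\cG_l$ under $\PP^{(l)}$ and $\PP^{(m)}$ respectively. By
translation invariance and convexity, $d_C^2(\eta_l,\eta_m)\le\E\,d_C^2(\nu,\nu')$.

Let $\rho=\int|z|\,(\nu+\nu')(dz)$. Apply \eqref{eq:disp} to $\nu'$, and apply
Lemma~\ref{lem:transfer} to the policies of $\PP^{(m)}$. As $1+2\log2<5/2$,
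\begin{equation}\label{eq:rho}
\rho\le\sigma\Bigl(\tfrac52\gamma^l
+2\,\E\Bigl[\sum_{t=l}^{m-1}\gamma^t\kappa_t\Bigm|\cG_l\Bigr]\Bigr).
\end{equation}
By \eqref{eq:coupling}, $d_C^2(\nu,\nu')\le\rho$. Taking $m=n+1$ proves \eqref{eq:tail}.

Now put $\kappa=\E[\sum_{t=l}^{m-1}\kappa_t\mid\cG_l]$. By the chain rule, this is the relative
entropy between the two conditional trajectory laws. If an event has probabilities $p,p'$ under
$\nu,\nu'$, data processing shows that the binary relative entropy $\mathrm{kl}(p,p')$ is at
most $\kappa$. Since $\partial_u^2\,\mathrm{kl}(u,p')\ge1/u$, Taylor's formula gives
$(p-p')^2\le2\max\{p,p'\}\,\mathrm{kl}(p,p')$. Also $(p-p')^2\le p+p'$. Consequently
\[
(p-p')^2\le\min\{1,2\kappa\}\,(p+p').
\]
Apply this to $(z,\infty)$ for $z\ge0$ and to $(-\infty,z]$ for $z<0$, and integrate over $z$.
With \eqref{eq:rho}, this yields
\[
d_C^2(\nu,\nu')\le\min\{1,2\kappa\}\,\rho
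\le\sigma\gamma^l\min\{1,2\kappa\}\bigl(\tfrac52+2\kappa\bigr)\le7\sigma\gamma^l\kappa .
\]
Taking expectations proves \eqref{eq:block}.
\end{proof}

\begin{lemma}[Total cost of the policy errors]\label{lem:mart}
Suppose $\pi_t=\pi_{q_t}$ and \eqref{eq:beta} holds. With $\lambda=2\beta/\alpha$ and sums over
$1\le t\le n$,
\[
\sum_t\gamma^tk_t\le\lambda,\qquad \sum_t\gamma^{2t}\E\ell_t^2\le\lambda^2,\qquad
\E|Z-Z'|\le4\beta,\qquad \sum_{t:\,\gamma^t\ge\lambda}\gamma^{2t}k_t\le\tfrac34\lambda^2 .
\]
\end{lemma}

\begin{proof}
Subtract from $q_t$ the constant $\sum_{i=t}^{n-1}\gamma^{i-t}\|(q_i-\B q_{i+1})_+\|$. The
policies are unchanged. Since $\B(q+c)=\B q+\gamma c$, the new functions satisfy
$q_t\le\B q_{t+1}$ for $t<n$. By \eqref{eq:beta}, they also satisfy
$\gamma^t\|q_t-q'_t\|\le\beta$. Define
\[
a_t=\gamma^t(V_{q_t}-V_{q'_t})(S_t),\qquad b_t=\gamma^t(q_t-q'_t)(X_t).
\]
Both lie in $[-\beta,\beta]$, and $b_t-a_t=\alpha\gamma^t\ell_t$. Moreover,
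\[
\E[b_t-a_t\mid\cG_t]=\alpha\gamma^t\kappa_t\ge0,\qquad
\E[a_{t+1}\mid\cF_t]=\gamma^t(\B q_{t+1}-\B q'_{t+1})(X_t)\ge b_t .
\]
So $a_1,b_1,a_2,\dots,b_n$ is a submartingale under $\PP$. Its expected increments are
nonnegative and sum to at most $2\beta$, which proves the first bound.

Adding $\beta$ gives a submartingale $(N_i)$ with values in $[0,2\beta]$. Then
$\E[N_i(N_{i+1}-N_i)]\ge0$, so $\E(N_{i+1}-N_i)^2\le\E N_{i+1}^2-\E N_i^2$. The sum over $i$ is
at most $4\beta^2$, which proves the second bound.

The variables $\gamma^t(\ell_t-\kappa_t)$ are martingale differences, and by the second bound
their sum has $L^2$ norm at most $\lambda$. Together with the first bound and $\kappa_t\ge0$,
this gives $\E|\sum_t\gamma^t\ell_t|\le2\lambda$. The third bound follows from \eqref{eq:ZZ}.

Finally, if $\gamma^t\ge\lambda$ then $|\ell_t|\le\lambda\gamma^{-t}\le1$. Both policies are
positive, so $\E e^{-\ell_t}=1$. Since $e^{-u}-1+u\le\frac34u^2$ for $|u|\le1$, we get
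$k_t=\E[e^{-\ell_t}-1+\ell_t]\le\frac34\E\ell_t^2$. This proves the fourth bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:master}}\label{app:master}

By \eqref{eq:eval}, replacing $F$ by $G$ in $\T^{\pi_{q_1}}\cdots\T^{\pi_{q_n}}F$ costs at most
$\gamma^{n/2}\dCr(F,G)$. By \eqref{eq:coupling} and Lemma~\ref{lem:mart}, the law of $Z$ under
$\PP$ is within $2\sqrt\beta$ of $\eta_{n+1}$. It remains to bound $d_C(\eta_1,\eta_{n+1})$.

For $\theta>0$, partition $\{1,\dots,n\}$ into the intervals
\begin{equation}\label{eq:partition}
I_j=\{t:2^j\theta\le\gamma^t<2^{j+1}\theta\}\quad(j\ge0),\qquad I_-=\{t:\gamma^t<\theta\}.
\end{equation}
Call $d_C(\eta_l,\eta_m)$ the cost of the interval $\{l,\dots,m-1\}$, and give empty intervals
cost zero. The sum of the costs bounds $d_C(\eta_1,\eta_{n+1})$.

Take $\theta=\max\{\lambda,\gamma^n\}$ and let $v_j=\sum_{t\in I_j}\gamma^{2t}k_t$. By
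Lemma~\ref{lem:mart}, $\sum_jv_j\le\frac34\lambda^2$. By \eqref{eq:block}, the squared cost of
$I_j$ is at most
\[
7\sigma\,2^{j+1}\theta\,\frac{v_j}{4^j\theta^2}=\frac{14\sigma}{\theta}\,2^{-j}v_j .
\]
By Cauchy--Schwarz, the costs of all the $I_j$ sum to at most
$\sqrt{21\sigma}\,\lambda/\sqrt\theta$.

If $I_-$ is nonempty, then $\theta=\lambda$. By \eqref{eq:tail} and Lemma~\ref{lem:mart}, its
cost is at most $\sqrt{9\sigma\lambda/2}=\sqrt{9\sigma/2}\;\lambda/\sqrt\theta$. Now
$\sqrt{21}+\sqrt{9/2}<7$ and $\lambda/\sqrt\theta=\min\{\sqrt\lambda,\gamma^{-n/2}\lambda\}$.
Taking the supremum over $x$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathcal A=\{-1,+1\}$, with $\mu$ the uniform probability. In each of two problems we
specify a function $h$ with $\|h\|\le\Delta$, and set
\[
F(x)=(1-p)F^\star(x)+p\,\delta_{Q^\star(x)+h(x)/p}.
\]
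Then $Q_F=Q^\star+h$ for every $p\in(0,1)$. By \eqref{eq:coupling},
$\dCr(F,F^\star)\le p\sqrt{\sigma_\star+\Delta/p}$, which tends to $0$ with $p$. We use
Appendix~\ref{app:path} with $G=F^\star$ and $q_t=\B^{n-t}Q_F$, starting in state $0$. By
\eqref{eq:eval}, $(\T_\star^nF)(x)$ tends to the $\PP$-law of $Z$ as $p\downarrow0$. Let $E_1$ and
$E_2$ be the values of $\gamma^{-n/2}d_C(\mathrm{Law}\,Z,F^\star(x))$ in the two problems.
Unspecified rewards and values of $h$ are zero.

\emph{First problem.} The states are $0,\dots,n+1$. Both actions move $i$ to $i+1$, and $n+1$ is
absorbing. At $(n,a)$ the reward is $-a\Delta/2$ and $h=a\Delta$. The problem is deterministic,
so $\sigma_\star=0$ and $Z'=Q^\star(x)$. At the states $t<n$ the policies $\pi_t$ and $\pi^\star$
are both uniform. At state $n$ we have $Q_F(n,a)=a\Delta/2=Q^\star(n,-a)$, so the two soft values
coincide and $\alpha\ell_n=A_n\Delta$. Hence $Z=Q^\star(x)-\gamma^n\Delta A_n$, and
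\[
E_1^2=\Delta\bigl[\PP(A_n=1)^2+\PP(A_n=-1)^2\bigr]\ge\Delta/2 .
\]

\emph{Second problem.} Let $m$ be the largest integer in $\{1,\dots,n\}$ for which
$u:=\gamma^{n-m}\Delta/\alpha\le2$. It exists because $\gamma^{n-1}\Delta/\alpha\le1/\gamma\le2$.
Either $m=n$ or $u>2\gamma\ge1$, so $u\ge\min\{1,\Delta/\alpha\}$.

The states are $0,\dots,m$ and two absorbing states $s_{\pm1}$. Both actions move $i<m$ to $i+1$,
and action $a$ moves $m$ to $s_a$. At $(m,+1)$ the reward is $\pm\sigma$ with equal
probabilities. Thus $Q^\star=0$ and $\sigma_\star=\sigma$. Put $h(m,a)=a\Delta$ and
$h(s_a,\cdot)=a\Delta$. Then $q_m(m,a)=a\gamma^{n-m}\Delta$, so
$\PP(A_m=1)=\frac12(1+\tanh u)$, whereas $\PP'(A_m=1)=\frac12$.

The variable $Z'$ is $0$ if $A_m=-1$, and is $\pm\gamma^m\sigma$ with equal probabilities
otherwise. Therefore
\[
d_C(\eta_1,\eta_{n+1})=\tfrac12\tanh(u)\sqrt{\gamma^m\sigma/2}.
\]
We have $\tanh u\ge0.48\,u$ on $[0,2]$, and
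\[
u\gamma^{m/2}=\gamma^{n/2}\sqrt{u\Delta/\alpha}\ge\gamma^{n/2}\varphi(\Delta/\alpha)
\ge\tfrac12\gamma^{n/2}\varphi(2\Delta/\alpha).
\]
Lemma~\ref{lem:mart}, with $\beta=\gamma^n\Delta$, now gives
$E_2\ge\frac1{12}\sqrt\sigma\,\varphi(2\Delta/\alpha)-2\sqrt\Delta$.

Combining the two problems,
\[
\max\{E_1,E_2\}\ge\tfrac14(3E_1+E_2)
\ge\tfrac1{48}\bigl[\sqrt\Delta+\sqrt\sigma\,\varphi(2\Delta/\alpha)\bigr].
\]
Choose the problem that attains the maximum, and take $p$ small enough. \qed

\subsection{Proof of Theorem~\ref{thm:wass}}\label{app:wass}

\emph{Upper bound.} Choose $q_t$ and $\beta$ as in the proof of Theorem~\ref{thm:main}. Replacing
the terminal field $F$ by $G$ costs at most $\gamma^n\bar w_1(F,G)$. Replacing $Z$ by $Z'$ costs
at most $4\beta$.

If $f$ is $1$-Lipschitz and $f(0)=0$, then \eqref{eq:disp} gives
$|\E'[f(M_t)\mid\cF_t]|\le\sigma(G)\gamma^t$. The laws $\PP^{(t)}$ and $\PP^{(t+1)}$ differ only
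in the kernel of $A_t$. Conditioning on $\cG_t$ and using Kantorovich duality, we obtain
\[
w_1(\eta_t,\eta_{t+1})\le\sigma(G)\gamma^t\tau_t,\qquad
\tau_t:=\E\int|\pi_t-\pi'_t|(a\mid S_t)\,\mu(da\mid S_t).
\]
Here $\tau_t=2\,\E(1-e^{-\ell_t})_+\le2\,\E|\ell_t|$. By Cauchy--Schwarz and Lemma~\ref{lem:mart},
\begin{equation}\label{eq:tv}
\sum_{t=1}^n\gamma^t\tau_t\le2\sqrt n\,\lambda=4\sqrt n\,\beta/\alpha .
\end{equation}
Add the three contributions and take the infimum over $q$.

\emph{Lower bound.} Let $\gamma=1/5$, $\alpha=1$ and $\mathcal A=\{-1,+1\}$, with $\mu$ the
uniform probability. The states are the pairs $(N,i)$ with $N\ge1$ and $i\in\mathbb Z$. Action
$a$ moves $(N,i)$ to $(N,i+a)$. Action $-1$ pays $0$, and action $+1$ pays $\pm1$ with equal
probabilities. Thus $Q^\star=0$ and $\pi^\star\equiv1$. Let $F((N,i),a)$ be the point mass at
$(i+a)/\lceil12\sqrt N\rceil$, clipped to $[-1,1]$.

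Fix $n$, work in the copy $N=n$, and write $L=\lceil12\sqrt n\rceil\le13\sqrt n$. We have
$\B^kQ_F((n,i),a)=h_k(i+a)$, where $h_0(i)$ is $i/L$ clipped to $[-1,1]$ and
\[
h_{k+1}(i)=\gamma\log\tfrac12\bigl(e^{h_k(i+1)}+e^{h_k(i-1)}\bigr),\qquad\|h_k\|\le\gamma^k .
\]
Let $g_k(i)=h_k(i+1)-h_k(i-1)$. The mean value theorem for $(y,y')\mapsto\log(e^y+e^{y'})$ gives
\[
g_{k+1}(i)=\gamma\bigl[p\,g_k(i+1)+(1-p)g_k(i-1)\bigr]
\]
for some $p=p_k(i)$ with $|2p-1|\le\gamma^k$. Iterating, $g_k(i)=\gamma^k\E g_0(i+\Xi)$. Here
$\Xi$ is the displacement of a $k$-step nearest-neighbour walk whose conditional drifts have
absolute sum at most $2$. Separating drift and martingale parts gives $\E|\Xi|\le\sqrt k+2$. As
$g_0\ge0$, we also have $0\le g_k\le2\gamma^k$.

Start from $x=((n,1),-1)$ and let $J_t$ be the second coordinate of $S_t$, so that $J_1=0$. With
$q_t=\B^{n-t}Q_F$,
\[
\PP(A_t=1\mid\cG_t)=\tfrac12+\tfrac12\tanh\bigl(g_{n-t}(J_t)/2\bigr).
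\]
The drifts of $J$ again sum to at most $2$, so $\E|J_t|\le\sqrt n+2$. Run the auxiliary walk for
$n-t$ steps from $J_t$. Then $\E|J_t+\Xi|\le6\sqrt n$, so $|J_t+\Xi|\le L-1$ with probability at
least $1/2$. On that range $g_0=2/L$. Hence $\E g_{n-t}(J_t)\ge\gamma^{n-t}/L$. Since
$\tanh y\ge y/2$ on $[0,1]$,
\begin{equation}\label{eq:bias}
\PP(A_t=1)-\tfrac12\ge\frac{\gamma^{n-t}}{8L},\qquad1\le t\le n.
\end{equation}

Take $G=F^\star$ and realise $H$ by continuing the trajectory under $\pi^\star$. Then
$Z'=\sum_{t\ge0}\gamma^tR_t$. For digits $r_t\in\{-1,0,1\}$, define
$f(\sum_t\gamma^tr_t)=\sum_t\gamma^t|r_t|$. If two digit sequences first differ at $t$, their
sums differ by at least $\gamma^t/2$, and the values of $f$ differ by at most $5\gamma^t/4$. So
$f$ is well defined and extends to a $\frac52$-Lipschitz function on $\mathbb R$. Since
$|R_t|=\mathbf 1\{A_t=1\}$, inequality \eqref{eq:bias} gives
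\[
w_1(\eta_1,\eta_{n+1})\ge\tfrac25\bigl(\E f(Z')-\E'f(Z')\bigr)
\ge\frac{n\gamma^n}{20L}\ge\frac{\sqrt n\,\gamma^n}{260}.
\]
As in the upper bound, $(\T_\star^nF)(x)$ is within
$\gamma^n(\bar w_1(F,F^\star)+4)\le7\gamma^n$ of $\eta_{n+1}$. Since $\eta_1=F^\star(x)$, the
claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:dspi}}\label{app:dspi}

With $G=F^\star$, Proposition~\ref{prop:master} implies
\begin{equation}\label{eq:star}
\dCr(\T^{\pi_{q_1}}\cdots\T^{\pi_{q_n}}F,F^\star)\le
\gamma^{n/2}\dCr(F,F^\star)+C_\star\sqrt\beta .
\end{equation}
Let $\B^\pi q(x)=\E_x[\zeta+\gamma q(X')]$. This operator is monotone, and the Gibbs variational
principle gives $\B^\pi q\le\B q=\B^{\pi_q}q$. Suppose $q\le\B q$. Then $(\B^{\pi_q})^mq$
increases with $m$. Hence, for $1\le m\le\infty$, the function $q^+=(\B^{\pi_q})^mq$ satisfies
\begin{equation}\label{eq:mono}
\B q\le q^+\le\B q^+\le Q^\star .
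\end{equation}

(a) The function $Q_{F_0}$ is fixed by some $\B^\pi$, so $Q_{F_0}\le\B Q_{F_0}$. By
\eqref{eq:mono} and induction, $Q_{F_j}\le\B Q_{F_j}$ and
$0\le Q^\star-Q_{F_j}\le\gamma^j\Delta_0$. Apply \eqref{eq:star} with $F=F_k$, with
$q_t=Q_{F_{k-1}}$ for every $t$, and with $\beta=\gamma^k\Delta_0$. The left side is $d_k$. Let
$n\to\infty$.

(b) Put $Q_0=Q_{F_0}-\frac{1+\gamma}{1-\gamma}\Delta_0$ and
$Q_{j+1}=(\B^{\pi_{Q_j}})^{m_j}Q_j$. Each $Q_j$ differs from $Q_{F_j}$ by a constant, so it
generates $\pi^{(j)}$. Since $\|\B Q_{F_0}-Q_{F_0}\|\le(1+\gamma)\Delta_0$, we have
$Q_0\le\B Q_0$. By \eqref{eq:mono},
\[
Q_j\le\B Q_j,\qquad 0\le Q^\star-Q_j\le\gamma^j\Delta',\qquad
\text{where }\Delta'=\frac{2\Delta_0}{1-\gamma}.
\]
Let $t_j=m_j+\dots+m_{k-1}$, with $t_k=0$, and let $n=t_0\ge k$. Put $q_t=Q_j$ for
$t_{j+1}<t\le t_j$, and set
\[
r_j=t_{j+1}+j+1=k+\sum_{j<i<k}(m_i-1)\ge k.
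\]
On the range $t_{j+1}<t\le t_j$ we have
$\gamma^t\|q_t-Q^\star\|\le\gamma^{r_j}\Delta'\le\gamma^k\Delta'$.

The inequality $q_t\le\B q_{t+1}$ can fail only at $t=t_{j+1}$ with $m_j\ge2$. There
$Q_{j+1}-\B Q_j\le Q^\star-\B Q_j\le\gamma^{j+1}\Delta'$, which contributes at most
$\gamma^{r_j}\Delta'$ to the sum in \eqref{eq:beta}. The integers $r_j$ with $m_j\ge2$ are
distinct, so this sum is at most $\gamma^k\Delta'/(1-\gamma)$. Thus \eqref{eq:star} applies with
$F=F_0$ and $\beta=4\gamma^k\Delta_0/(1-\gamma)^2$.

(c) Take $n=k$ and $q_t=Q_{F_{k-t}}$. By \eqref{eq:eval}, $F_k$ is within
$\varepsilon/(1-\sqrt\gamma)$ of $\T^{\pi_{q_1}}\cdots\T^{\pi_{q_k}}F_0$. We have
$\|q_t-Q^\star\|\le\gamma^{k-t}\Delta_0+\varepsilon'/(1-\gamma)$ and
$\|q_t-\B q_{t+1}\|\le\varepsilon'$. So \eqref{eq:star} applies with
$\beta=\gamma^k\Delta_0+2\varepsilon'/(1-\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

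Use Appendix~\ref{app:path} with $G=F^\star$ and $\pi_t=\pi$. Each $\ell_t$ is integrable, by
\eqref{eq:wangass} and Assumption~\ref{ass}. The $\xi_t$ are centred under every policy, so
$\E Z=Q^\star(x)-\alpha\sum_{t\le n}\gamma^tk_t$. By \eqref{eq:eval}, the law of $Z$ converges to
$F^\pi(x)$ in both $w_1$ and $d_C$ as $n\to\infty$. Hence
\[
K:=\sum_{t\ge1}\gamma^tk_t=g/\alpha ,
\]
and it suffices to bound $d_C(\mathrm{Law}\,Z,\eta_1)$ uniformly in $n$. If $K=0$, then
$\PP=\PP'$ and $Z=Z'$ almost surely. Assume $K>0$.

Let $\omega_t=2(1-e^{-\ell_t/2})\le\ell_t$. Then
\[
\bar\omega_t:=\E[\omega_t\mid\cG_t]=\int(\sqrt\pi-\sqrt{\pi^\star})^2\,d\mu\in[0,\kappa_t],
\qquad\E[\omega_t^2\mid\cG_t]\le4\bar\omega_t ,
\]
with the integral taken at $S_t$. Write
$\ell_t=(\omega_t-\bar\omega_t)+(\ell_t-\omega_t+\bar\omega_t)$. The first part is a martingale
difference with variance at most $4k_t$. The second is nonnegative and has mean $k_t$. Therefore
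\[
\E|Z-Z'|\le\alpha\bigl(2\sqrt K+K\bigr)=2\sqrt{\alpha g}+g .
\]
By \eqref{eq:coupling}, this accounts for the first term of the theorem.

Now use the partition \eqref{eq:partition} with $\theta=K$. The interval $I_j$ is empty if
$2^jK>1$, so at most $\log_2(4+4/K)$ intervals, including $I_-$, are nonempty. By
\eqref{eq:block}, the squared costs of the $I_j$ sum to at most $14\sigma_\star K$. By
\eqref{eq:tail}, the squared cost of $I_-$ is at most $\frac92\sigma_\star K$. Cauchy--Schwarz
gives $d_C(\eta_1,\eta_{n+1})\le5\sqrt{\sigma_\star K\log_2(4+4/K)}$. \qed

\section{Further results for the averaged-entropy operator}\label{app:avg}

\citet{jhaveri} take $\mu$ to be a probability kernel and replace $\log\pi(A'\mid S')$ by
$\int\pi\log\pi\,d\mu$, evaluated at $S'$. Let $\widetilde\T_\star$ be the resulting optimality
operator, and let $\widetilde F^\star$ be the corresponding return field of $\pi^\star$.

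\begin{proposition}[Exact Wasserstein order with averaged entropy]
Under Assumption~\ref{ass}, every $F\in\Xo$ satisfies
$\bar w_1(\widetilde\T_\star^nF,\widetilde F^\star)=O(\sqrt n\,\gamma^n)$. The lower bound of
Theorem~\ref{thm:wass} also holds for $\widetilde\T_\star$.
\end{proposition}

\begin{proof}
Averaging changes neither the means nor the policies. So $\widetilde F^\star$ is a fixed point
with mean $Q^\star$, and \eqref{eq:eval}, \eqref{eq:tv} and the first bound of
Lemma~\ref{lem:mart} remain valid, with $\beta=\gamma^n\|Q_F-Q^\star\|$. Let
$\widetilde Z,\widetilde Z'$ be the averaged versions of \eqref{eq:ZZ}, with terminal field
$\widetilde F^\star$. The identity
\[
\alpha\int(\pi_t\log\pi_t-\pi^\star\log\pi^\star)\,d\mu
=\alpha\kappa_t+\int(\pi_t-\pi^\star)Q^\star\,d\mu
\]
gives $\E|\widetilde Z-\widetilde Z'|\le2\beta+\|Q^\star\|\sum_t\gamma^t\tau_t$.

Under $\PP'$ and given $\cF_t$, the variable $\widetilde Z'$ is a $\cG_t$-measurable term plus
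$\gamma^t$ times a draw from $\widetilde F^\star(X_t)$. As in Appendix~\ref{app:wass}, exchanging
the policy at time $t$ therefore costs at most
$\gamma^t\tau_t\,\bar w_1(\widetilde F^\star,\delta_0)$. The upper bound follows from
\eqref{eq:tv}.

In the example of Appendix~\ref{app:wass} we have $Q^\star=0$ and $\pi^\star\equiv1$. Thus
$\widetilde F^\star=F^\star$, $\widetilde Z'=Z'$ and
$\E|\widetilde Z-\widetilde Z'|\le2\gamma^n$. The lower-bound argument applies unchanged.
\end{proof}

\end{document}
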